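# Homogeneous Self-dual Path-following Algorithms Can Need Exponentially Many Iterations to Meet a Fixed Tolerance on Linear Programs with Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A homogeneous self-dual algorithm for linear programming is meant to end with either a nearly optimal pair or an approximate Farkas certificate. Todd and Ye bounded the number of iterations this takes when near-optimality is tested by a one-sided inequality between the objective values. They left open the case where it is tested by complementarity. We show that, for real data, the worst case is then exponential in the number $n$ of variables.

We construct problems with entries in $[-1,1]$, and with primal and dual feasible solutions of norm at most one, on which the complementarity stays above a constant for $\Omega(2^{n/2}/\ln n)$ iterations. This holds for every algorithm that starts at the standard point and moves along line segments, or arcs of bounded degree, in a fixed wide neighborhood of the central path. A simple infeasible-interior-point method passes the same test from the same point in $O(n\ln n)$ iterations. These data have exponentially many bits; with entries in $\{0,\pm1,-\frac12,-\frac14\}$ we obtain $\Omega(n/\ln n)$ for line segments.

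Conversely, for entries in $[-1,1]$ and fixed tolerances, a path-following algorithm with the usual rate of progress stops within $O(2^n\ln n)$ iterations. For a sufficiently small fixed tolerance, the worst case of the Ye–Todd–Mizuno algorithm is therefore $2^{\Theta(n)}$.

**Key words:** linear programming, homogeneous self-dual algorithms, Farkas lemma, stopping rules, lower bounds

## 1 Introduction

This paper asks how long a homogeneous self-dual algorithm must run before it can report an approximate answer to a linear programming problem. The data are real numbers, arithmetic is exact, and the tolerances are chosen in advance.

The homogeneous formulation of Ye, Todd, and Mizuno [17] needs no feasible starting point and no estimate of the size of a solution. Its objective value $\theta$ can be reduced by any factor $M$ in $O(\sqrt n\ln M)$ iterations. The user, however, wants one of two statements about the original problem. The first is that a nearly feasible primal-dual pair with small complementarity has been found, so that a problem with slightly different right-hand side and costs is nearly solved. The second is that all primal, or all dual, feasible solutions are large. One would expect to reach one of these statements in a number of iterations that is polynomial in $n$ and in the logarithms of the tolerances.

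Todd and Ye [15] formulated this goal and proved such a bound for a weaker optimality test, which only requires that the primal objective value not exceed the dual value by much. For the complementarity test they obtained a bound after adding a third exit, which reports that all optimal solutions are large. They also obtained one for a hybrid method that abandons the homogeneous formulation partway through. For the algorithm itself, with the two natural exits, they had no bound. Tests on the complementarity, or on the absolute difference of the objective values, are used in implementations [4, 16].

Later analyses of termination and infeasibility detection include those of Nesterov, Todd, and Ye [12], Freund [6], and Karimi and Tunçel [8]. They relate the behavior of such algorithms to the sizes of solutions or to measures of feasibility. For nonpolyhedral cones, both homogenizing variables can tend to zero, for instance when there is a duality gap, and the embedding is then inconclusive [9, 13]. Strict complementarity excludes this limit in linear programming. We show that a linear program can nevertheless imitate a duality gap for exponentially many iterations.

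Exponential lower bounds for path-following methods were proved by Allamigeon, Benchimol, Gaubert, and Joswig [1], and extended to all self-concordant barriers in [3]. There the algorithm is asked to reduce the duality gap by a doubly exponential factor. A very large factor is unavoidable in that setting, in view of the $O(\sqrt n\ln M)$ bound. Here the algorithm is only asked to bring the complementarity from $n$ down to a constant. It is the homogeneous formulation that turns this request into a doubly exponential reduction of $\theta$.

In Section 2 we construct systems of linear inequalities for which neither the system nor its Farkas alternative has a good approximate solution of moderate size. The construction applies the reflection technique of Ben-Tal and Nemirovski [5] (see also [7]) on a logarithmic scale, and it produces oscillations of the kind found in [1]. Section 3 derives the lower bounds.

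Section 4 shows that an upper bound free of condition numbers does exist. It comes from a comparison with the parametric simplex method, in the spirit of Allamigeon, Dadush, Loho, Natura, and Végh [2]. Section 5 shows that an infeasible-interior-point method passes the complementarity test on our examples quickly. The bounds in [15] favor the homogeneous approach, but they use different tests for the two unmodified methods. With the same test and a fixed tolerance, the homogeneous approach can be exponentially slower. We close in Section 6.

## 2 Balanced Farkas Alternatives

A data vector $d=(A,b,c)$, with $A\in\mathbb R^{m\times n}$ of full row rank, defines the problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

We write $e$ for a vector of ones and $e_i$ for a unit vector.

Let $G$ be a matrix with $n-1$ columns, where $n\ge4$. By the Farkas lemma, exactly one of the systems

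$$Gz=0,\ z\ge0,\ z_1>0\qquad\text{and}\qquad G^T\pi+\eta e_1+h=0,\ h\ge0,\ \eta>0$$

is solvable. We seek matrices for which both systems behave as if they were unsolvable until the residual is extremely small.

**Definition 2.1** *The matrix $G$ is $(C,\delta)$-balanced if $\|Ge\|_\infty\le2$ and the following hold whenever $0<nr\le N\le r/\delta$:*

*(i) if $z\ge0$, $\|z\|_1\le N$, and $\|Gz\|_\infty\le r$, then $z_1\le C\sqrt{Nr}$;*

*(ii) if $h\ge0$, $\|h\|_1\le N$, and $\|G^T\pi+\eta e_1+h\|_\infty\le r$, then $\eta\le C\sqrt{Nr}$.*

We verify (ii) by the easy direction of an approximate Farkas lemma, as in [15, Lemma 2.1]. If $G\xi=0$ and $\xi\ge-re$, then under the hypotheses of (ii),

$$\eta\xi_1=\xi^T(G^T\pi+\eta e_1+h)-\xi^Th\le r\|\xi\|_1+rN. \tag{2.1}$$

For an integer $k\ge1$ and a real $T\ge2$, put $a_j:=T^{-2^{j-1}}$. Let $G_{k,T}$ be the matrix of the system

$$a_j\Big(u+\sum_{i<j}p_i\Big)-\sum_{i>j}a_ip_i+q_j=0,\qquad j=1,\dots,k, \tag{2.2}$$

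in the variables $z=(u,p_1,\dots,p_k,q_1,\dots,q_k)$. Here $n=2k+2$.

**Lemma 2.1** *The matrix $G_{k,T}$ is $(C,\delta)$-balanced with $C=\max\{3,\sqrt T\}$ and $\delta=T^{-2^k}$.*

**Proof.** The $j$th component of $Ge$ is $1+ja_j-\sum_{i>j}a_i$, which lies in $[0,2]$.

For (i), define for $0\le j\le k$

$$V_j:=u+\sum_{i\le j}p_i,\qquad W_j:=r+\sum_{i>j}a_ip_i. \tag{2.3}$$

Since $(Gz)_j\le r$ and $q_j\ge0$, we have $a_jV_{j-1}\le W_j$. Hence

$$V_jW_j-V_{j-1}W_{j-1}=p_j(W_j-a_jV_{j-1})\ge0,$$

and so

$$V_jW_j\le V_kW_k\le Nr\quad\text{for all } j. \tag{2.4}$$

Now $V_0=u$ and $W_0\ge W_1\ge a_1u=u/T$. Thus $u^2\le TNr$.

For (ii), set $v_k:=N$ and $w_k:=r$, and for $j=k,\dots,1$ set

$$v_{j-1}:=\min\{v_j,\,w_j/a_j\},\qquad w_{j-1}:=\max\{w_j,\,a_jv_j\}.$$

The pair $(a_jv_{j-1},w_{j-1})$ is the pair $(a_jv_j,w_j)$ sorted into increasing order, so the two pairs have the same sum and the same product. With $\tilde p_j:=v_j-v_{j-1}\ge0$, it follows that

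$$v_j=v_0+\sum_{i\le j}\tilde p_i,\qquad w_j=r+\sum_{i>j}a_i\tilde p_i,\qquad v_jw_j=Nr. \tag{2.5}$$

The numbers $\lambda_j:=\log_T(v_j/w_j)$ satisfy $0\le\lambda_k\le2^k$ and $\lambda_{j-1}=\min\{\lambda_j,2^j-\lambda_j\}$. By downward induction,

$$\lambda_j=\operatorname{dist}\big(\log_T(N/r),\,2^{j+1}\mathbb Z\big). \tag{2.6}$$

In particular $v_0\ge w_0$, so $v_0\ge\sqrt{Nr}$.

Let $\tilde q_j:=w_j-a_jv_{j-1}-r$ and $\xi:=(v_0,\tilde p,\tilde q)$. Then $G\xi=0$ and $-r\le\tilde q_j\le\sum_{i>j}a_i\tilde p_i$. Since $kr\le N/2$ and $(i-1)a_i\le1/4$,

$$\|\xi\|_1\le N+kr+\sum_i(i-1)a_i\tilde p_i\le2N.$$

Inequality (2.1) now gives $\eta\le3\sqrt{Nr}$. $\square$

Our second family has a larger $\delta$ but no small coefficients. Let $H_k$ be the matrix of the system

$$u_j-\tfrac12u_{j-1}=0,\qquad v_j-\tfrac14v_{j-1}=0,\qquad u_j-v_j+q_j=0,\qquad j=1,\dots,k,$$

in the variables $z=(u_0,\dots,u_k,v_0,\dots,v_k,q_1,\dots,q_k)$. Here $n=3k+3$.

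**Lemma 2.2** *The matrix $H_k$ is $(6,4^{-k})$-balanced.*

**Proof.** Clearly $\|H_ke\|_\infty=1$. Under the hypotheses of (i), for $1\le j\le k$,

$$2^{-j}u_0-2r\le u_j\le v_j+r\le4^{-j}N+\tfrac73r.$$

Since $2\le\sqrt{N/r}\le2^k$, we can choose $j$ with $2^j=\omega\sqrt{N/r}$ and $\frac12<\omega\le1$. Then

$$u_0\le(\omega^{-1}+\tfrac{13}3\omega)\sqrt{Nr}\le6\sqrt{Nr}.$$

For (ii), let $U:=2\sqrt{Nr}\le N$. Let $\xi$ have components $u_j=2^{-j}U$, $v_j=4^{-j}N$, and

$$q_j=v_j-u_j=(2^{-j}\sqrt N-\sqrt r)^2-r.$$

Then $H_k\xi=0$, $\xi\ge-re$, and $\|\xi\|_1\le3U+\frac53N\le5N$. By (2.1), $\eta\le3\sqrt{Nr}$. $\square$

Given $G$, we define the data vector $d(G)$ by

$$A:=\begin{pmatrix}G&0\\ e_1^T&1\end{pmatrix},\qquad b:=e_m,\qquad c:=e_n,$$

and we partition the variables as $x=(z,\sigma)$, $y=(\pi,\eta)$, and $s=(h,s_n)$. For both families, $A$ has full row rank and entries in $[-1,1]$. Moreover,

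$$x=e_n\ \text{ is feasible in }(P),\qquad (y,s)=(0,e_n)\ \text{ is feasible in }(D). \tag{2.7}$$

These solutions have objective values 1 and 0. Improving the first requires an approximate solution of one Farkas system, and improving the second requires an approximate solution of the other.

**Lemma 2.3** *Let $G$ be $(C,\delta)$-balanced, let $d=d(G)$, and let $0<nr\le N\le r/\delta$. Suppose that $x,s\ge0$ have $\ell_1$-norms at most $N$, and that $y$ and the real numbers $\tau,\kappa$ satisfy*

$$\|Ax-b\tau\|_\infty\le r,\qquad\|A^Ty+s-c\tau\|_\infty\le r,\qquad b^Ty-c^Tx\ge\kappa-r.$$

*Then $\tau+\kappa\le(2C+1)\sqrt{Nr}$.*

**Proof.** The hypotheses give $\tau\le z_1+\sigma+r$ and $\kappa\le\eta-\sigma+r$. Add these inequalities and bound $z_1$ and $\eta$ by Definition 2.1. Finally, $2r\le\sqrt{Nr}$ because $N\ge4r$. $\square$

## 3 Homogeneous Self-dual Algorithms: Lower Bounds

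We use the formulation of [17] with the standard starting point $x^0=s^0=e$, $y^0=0$, $\tau^0=\theta^0=\kappa^0=1$. Put $\bar b:=b-Ae$, $\bar c:=c-e$, and $\bar z:=c^Te+1$. The problem (HLP) is to minimize $(n+1)\theta$ over points $\zeta=(y,x,\tau,\theta,s,\kappa)$ with $x,\tau,s,\kappa\ge0$ that satisfy

$$Ax=b\tau-\bar b\theta,\qquad A^Ty+s=c\tau-\bar c\theta,\qquad b^Ty-c^Tx=\kappa-\bar z\theta \tag{3.1}$$

and

$$\nu(\zeta):=\bar b^Ty-\bar c^Tx+\bar z\tau=n+1.$$

This problem is its own dual. Let $\mathcal F_h$ be the set of its feasible points with $x,\tau,s,\kappa>0$.

For any two solutions $\zeta,\zeta'$ of (3.1), regardless of signs, substitution gives

$$x^Ts'+s^Tx'+\tau\kappa'+\kappa\tau'=\theta\,\nu(\zeta')+\theta'\,\nu(\zeta). \tag{3.2}$$

Taking $\zeta'$ to be $\zeta$, and then the starting point, we recover the familiar identities for feasible points:

$$x^Ts+\tau\kappa=(n+1)\theta,\qquad e^Tx+e^Ts+\tau+\kappa=(n+1)(1+\theta). \tag{3.3}$$

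The solution offered to the user is $(\hat x,\hat y,\hat s):=(x,y,s)/\tau$. Let $0<\epsilon\le1\le\rho$. We call this solution *$\epsilon$-feasible* if $\|A\hat x-b\|_\infty\le\epsilon$ and $\|A^T\hat y+\hat s-c\|_1\le\epsilon$.

- *Stopping Rule 1.* Stop if the solution is $\epsilon$-feasible and $\hat x^T\hat s\le\epsilon$.
- *Stopping Rule 2.* Stop if the solution is $\epsilon$-feasible and $|c^T\hat x-b^T\hat y|\le\epsilon$.
- *Stopping Rule 3.* Stop if $b^Ty>\rho\|A^Ty+s\|_1$ or $-c^Tx>\rho\|Ax\|_\infty$.

Rule 1 is rule $1a'$ of [15], and rule 3 combines rules $3a_p$ and $3a_d$ there, written with strict inequalities. Removing the absolute value from rule 2 gives rule $1a$ of [15].

Rule 3 implies that every feasible $x$ has $\|x\|_\infty>\rho$ or that every feasible $y$ has $\|y\|_1>\rho$. By (2.7), it never applies to $d(G)$. Neither does any other valid test with that conclusion, including tests based on search directions.

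Fix $0<\gamma<1$. We assume that the iterates satisfy

$$\zeta\in\mathcal F_h,\qquad\theta\le1,\qquad\tau\kappa\ge\gamma\theta,\qquad x^Ts\ge\gamma n\theta. \tag{3.4}$$

These conditions hold throughout the wide neighborhood

$$\mathcal N(\gamma):=\{\zeta\in\mathcal F_h:\ \theta\le1,\ \tau\kappa\ge\gamma\theta,\ x_is_i\ge\gamma\theta\text{ for all }i\}.$$

**Proposition 3.1** *Let $G$ be $(C,\delta)$-balanced and let $d=d(G)$. Put $\Gamma:=4(2C+1)^2$ and $\underline\theta:=(n+1)\delta$. Every $\zeta\in\mathcal F_h$ with $\underline\theta\le\theta\le1$ satisfies*

$$(\tau+\kappa)^2\le\Gamma(n+1)\theta. \tag{3.5}$$

*If $\zeta$ also satisfies (3.4), then rule 1 fails for $\epsilon\le\gamma/(2\Gamma)$, and rule 2 fails for $\epsilon\le\gamma/(2\Gamma(n+1))$.*

**Proof.** Here $\bar b=(-Ge,-1)$, $\bar c=e_n-e$, and $\bar z=2$. By (3.1) and (3.3), Lemma 2.3 applies with $r=2\theta$ and $N=2(n+1)$. This proves (3.5).

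Under (3.4), we obtain

$$\hat x^T\hat s\ge\frac{\gamma n\theta}{\tau^2}>\frac{\gamma}{2\Gamma},\qquad\frac\kappa\tau\ge\frac{\gamma\theta}{\tau^2}\ge\frac{\gamma}{\Gamma(n+1)}.$$

The first inequality disposes of rule 1. If rule 2 holds, the dual residual test gives $(n-1)\theta/\tau\le\epsilon$. Then

$$\kappa/\tau=b^T\hat y-c^T\hat x+2\theta/\tau<2\epsilon,$$

contrary to the second inequality. $\square$

Thus the algorithm cannot stop until $\theta<\underline\theta$, and it remains to limit the progress of one step. We consider two kinds of steps from $\zeta$ to $\zeta^+$.

A step is *$K$-damped*, where $K>1$, if $\theta^+\ge\theta/K$. If each nonnegative variable keeps at least a fraction $\phi$ of its value, then (3.3) shows that the step is $\phi^{-2}$-damped. This covers the usual fraction-to-the-boundary rule, with any search direction.

A step is *straight* if $\tau\kappa\ge\gamma\theta$ on the whole line segment from $\zeta$ to $\zeta^+$. No other restriction is placed on its direction or length.

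**Lemma 3.1** *In the setting of Proposition 3.1, suppose that a straight step joins points $\zeta_1,\zeta_2\in\mathcal F_h$ with $\underline\theta\le\theta_2\le\theta_1\le1$. Then $\theta_1/\theta_2\le(\Gamma(n+1)/\gamma)^2$.*

**Proof.** Let $\lambda:=\sqrt{\theta_2/\theta_1}$ and consider the point $\lambda\zeta_1+(1-\lambda)\zeta_2$. It has $\theta\ge\lambda\theta_1=\theta_2/\lambda$. By (3.5) at the endpoints, it has $\tau+\kappa\le2\sqrt{\Gamma(n+1)\theta_2}$. Therefore

$$\gamma\theta_2/\lambda\le\tau\kappa\le\tfrac14(\tau+\kappa)^2\le\Gamma(n+1)\theta_2.\qquad\square$$

**Theorem 3.1** *Let an algorithm start at the standard point and generate iterates satisfying (3.4). Suppose either that all its steps are $K$-damped, or that all are straight. In the second case put $K:=(676(n+1)/\gamma)^2$.*

*(a) On $d(G_{k,2})$, where $n=2k+2$, rule 3 never applies. Neither rule 1 with $\epsilon\le\gamma/400$ nor rule 2 with $\epsilon\le\gamma/(400(n+1))$ applies after fewer than*

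$$\frac{2^{n/2-1}-\log_2(n+1)}{\log_2K}$$

*steps.*

*(b) On $d(H_k)$, where $n=3k+3$, the same holds with 1400 in place of 400 and with $2n/3-2$ in place of $2^{n/2-1}$.*

**Proof.** By Lemmas 2.1 and 2.2, we have $\Gamma=196$ and $\delta=2^{-2^k}$ in (a), and $\Gamma=676$ and $\delta=4^{-k}$ in (b). In view of Proposition 3.1, it suffices to show that the $i$th iterate has $\theta^i\ge K^{-i}$ as long as $K^{-i}>\underline\theta$.

This is immediate for damped steps. For straight steps, consider the first $i$ for which it fails. The $i$th step starts with $\theta\ge K^{-(i-1)}$ and passes through a point with $\underline\theta\le\theta<K^{-i}$. The part of the step up to that point contradicts Lemma 3.1. $\square$

For fixed $\gamma$, straight steps thus require $\Omega(2^{n/2}/\ln n)$ iterations in (a) and $\Omega(n/\ln n)$ in (b). The data in (a) have exponentially many bits, so there is no conflict with the polynomial bound of [17]. Part (b) shows that a bound of order $\sqrt n\ln(n\rho/\epsilon)$ fails even for entries in $\{0,\pm1,-\frac12,-\frac14\}$, with at most three nonzeros in each row and column.

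The parameter $T$ reveals the dependence on the tolerance. Let $\epsilon\le\gamma/450$ and take $T=\gamma/(50\epsilon)\ge9$. Then $\Gamma\le22T$, so under (3.4) rule 1 cannot apply to $d(G_{k,T})$ until

$$\theta<(n+1)\,(50\epsilon/\gamma)^{2^{n/2-1}}. \tag{3.6}$$

For the one-sided rule, a value of $\theta$ proportional to $\epsilon^2$ suffices [15, Lemma 3.1].

Higher-order methods move along curves, to which Lemma 3.1 does not apply. We say that a continuous arc has *degree at most $J$* if every linear function of $\zeta$ changes sign at most $J$ times along it. This includes polynomial arcs of degree $J$ and, with $J=2$, arcs of ellipses.

**Theorem 3.2** *Let an algorithm applied to $d(G_{k,2})$ start at the standard point and move along arcs of degree at most $J$ contained in $\mathcal N(\gamma)$. With the tolerances of Theorem 3.1(a), none of rules 1, 2, and 3 applies after fewer than*

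$$\frac{2^{n/2-4}}{(J+1)\log_2(12(n+1)/\gamma)}$$

*steps.*

**Proof.** Consider $\zeta\in\mathcal N(\gamma)$ with $\theta\ge\underline\theta$. Take $r=2\theta$ and $N=2(n+1)$, and construct $v_j$, $w_j$, and $\xi$ as in the proof of Lemma 2.1.

By (3.1), $G^T\pi+\eta e_1+h=\theta e$ and $\eta\ge-r$. Since $\|\xi\|_1\le2N$, $0<\xi_1\le N$, and $e^Th\le N$,

$$(\xi+re)^Th=\theta e^T\xi-\eta\xi_1+re^Th\le3Nr.$$

The vector $\xi+re$ is nonnegative, so $\xi_ih_i\le6N\theta$ for each $i$. Together with $z_ih_i\ge\gamma\theta$, this yields

$$z\ge\alpha\xi,\qquad\alpha:=\frac{\gamma}{12(n+1)}.$$

The quantities $V_j$ and $W_j$ of (2.3), with $r=2\theta$, are linear functions of $\zeta$. By (2.4) and (2.5), they satisfy $V_j\ge\alpha v_j$, $W_j\ge\alpha w_j$, and $V_jW_j\le v_jw_j$. Hence

$$\alpha^2\,\frac{v_j}{w_j}\le\frac{V_j}{W_j}\le\alpha^{-2}\,\frac{v_j}{w_j}. \tag{3.7}$$

Let $j$ be the least positive integer with $a_j<\alpha^2$. Then $2^j\le8\log_2(1/\alpha)$. If $j>k$, the claimed bound is less than one, and it holds because no rule applies at the starting point. Otherwise consider the levels

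$$\theta_l:=(n+1)2^{-l2^j},\qquad l=1,\dots,2^{k-j},$$

all of which lie in $[\underline\theta,1]$. By (2.6), the ratio $v_j/w_j$ at level $\theta_l$ equals 1 for even $l$ and $a_j^{-2}$ for odd $l$. By (3.7), the linear function $a_jV_j-W_j$ is negative at even levels and positive at odd levels.

Proposition 3.1 shows that the trajectory must reach all these levels before a rule applies. It first reaches them in the order listed, and one arc contains at most $J+1$ of these first visits. So there are at least $2^{k-j}/(J+1)$ arcs. $\square$

The delay is not confined to the variables of the example. Because all variables share the same $\tau$, it spreads to any other problem solved at the same time.

**Proposition 3.2** *Let $G$ be $(C,\delta)$-balanced. Let $(A',b',c')$ have an optimal pair $x^*$, $(y^*,s^*)$, and put $\rho^*:=e^Tx^*+e^Ts^*$. Form (HLP) for the block-diagonal sum of $d(G)$ and $(A',b',c')$, with $n$ variables in all. Then every $\zeta\in\mathcal N(\gamma)$ with $\theta\ge(n+1)\delta$ satisfies*

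$$\hat x_i\hat s_i\ge\frac{\gamma}{\big(\sqrt{\Gamma(n+1)}+\rho^*\big)^2}$$

*for every index $i$ in either block.*

**Proof.** Let primes denote the second block. Equations (3.1) and the feasibility of the optimal pair give

$$b'^Ty'\le(\tau c'-\theta\bar c')^Tx^*,\qquad c'^Tx'\ge(\tau b'-\theta\bar b')^Ty^*.$$

Since $c'^Tx^*=b'^Ty^*$, it follows that $b'^Ty'-c'^Tx'+\theta c'^Te\le\rho^*\theta$. The last equation of (3.1) then gives $\eta-\sigma\ge\kappa-\rho^*\theta-2\theta$.

Apply Lemma 2.3 to the first block, with $r=2\theta$, $N=2(n+1)$, and $\kappa-\rho^*\theta$ in place of $\kappa$. We get $\tau\le(\sqrt{\Gamma(n+1)}+\rho^*)\sqrt\theta$. Finally, $\hat x_i\hat s_i\ge\gamma\theta/\tau^2$. $\square$

**Remark.** Relative tolerances do not remove the difficulty. For $d(G)$, $\epsilon$-feasibility gives $\theta/\tau\le1/3$, and (3.1) then places both objective values in $[-1,2]$. Dividing the gaps in rules 1 and 2 by $1+|c^T\hat x|+|b^T\hat y|$ therefore changes only the constants.

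## 4 Homogeneous Self-dual Algorithms: An Upper Bound

We now let $d$ be arbitrary and show that the delay cannot be more than exponential. For $0\le t\le1$, let

$$d_t:=(A,\ b-t\bar b,\ c-t\bar c).$$

Let $\ell=\ell(d)$ be the size of a smallest list of bases that contains an optimal basis for every $d_t$ having an optimal solution. The bases visited by the parametric simplex method along this family form such a list, and always $\ell\le\binom nm$.

Call a feasible point of (HLP) *complementary* if $\theta>0$ and $x^Ts=0$. Such a point has $\tau\kappa=(n+1)\theta$. We compare each iterate with a complementary point.

**Lemma 4.1** *For each $\theta>0$ there is a complementary point with that value of $\theta$.*

**Proof.** If a linear program and its dual are strictly feasible, then any positive numbers can be realized as the complementary products of a strictly feasible pair [10]. Write $x_{n+1}:=\tau$ and $s_{n+1}:=\kappa$, and let $\omega_1,\dots,\omega_{n+1}>0$. Since (HLP) is self-dual, there are $\zeta,\zeta'\in\mathcal F_h$ with $x_is_i'=s_ix_i'=\omega_i$ for all $i$.

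Apply (3.2) with both points equal to $\zeta-\zeta'$, for which $\nu=0$. This gives

$$0=\sum_{i=1}^{n+1}(x_i-x_i')(s_i-s_i')=\sum_{i=1}^{n+1}\frac{(x_is_i-\omega_i)^2}{x_is_i}.$$

Hence $x_is_i=\omega_i$ for all $i$.

Now let $\omega_1,\dots,\omega_n$ tend to zero while $\sum_{i=1}^{n+1}\omega_i=(n+1)\theta$. The resulting points are bounded, by (3.3) and the rank assumption on $A$. Any limit point is as required. $\square$

**Lemma 4.2** *There are sets $\mathcal T_1$ and $\mathcal T_2$, of at most $\ell$ and $2\ell$ positive numbers, such that every complementary point with $\theta\le\tau$ has $\tau\in\mathcal T_1$ or $\theta/\tau\in\mathcal T_2$.*

**Proof.** Each basis $B$ in the list is optimal for $d_t$ on a closed interval $I_B\subseteq[0,1]$. Let $\mathcal T_2$ consist of the positive endpoints of these intervals.

The primal and dual basic solutions $x^B(t)$ and $(y^B(t),s^B(t))$ are affine functions of $t\in\mathbb R$. Extend them to a solution $\zeta^B(t)$ of (3.1) with $\tau=1$ and $\theta=t$, using the last equation to define $\kappa^B(t)$. Since $x^B(t)^Ts^B(t)=0$, identity (3.2) gives

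$$\kappa^B(t)=t\,\nu(\zeta^B(t)).$$

Both $\kappa^B(t)$ and $\nu(\zeta^B(t))$ are affine in $t$, so the latter is a constant $\nu_B$. Let $\mathcal T_1$ consist of the numbers $(n+1)/\nu_B$ with $\nu_B>0$.

Let $\zeta$ be complementary with $t_0:=\theta/\tau\le1$. Then $(x,y,s)/\tau$ is optimal for $d_{t_0}$, so $t_0\in I_B$ for some $B$ in the list. Also $\kappa=(n+1)t_0$. Applying (3.2) to $\zeta$ and $\zeta^B(t)$ gives

$$x^Ts^B(t)+s^Tx^B(t)=(t-t_0)(n+1-\tau\nu_B).$$

The left-hand side is nonnegative on $I_B$. If $t_0\notin\mathcal T_2$, then $t_0$ is interior to $I_B$, which forces $\tau\nu_B=n+1$. $\square$

Define

$$\Lambda:=\max\{1,\|b\|_\infty,\|\bar b\|_\infty,\|c\|_1,\|\bar c\|_1,|\bar z|\},\qquad M:=\frac{6(n+1)\rho\Lambda}{\gamma\epsilon}.$$

**Theorem 4.1** *Let an algorithm start at the standard point and generate iterates in $\mathcal F_h$ with $\tau\kappa\ge\gamma\theta$. Suppose that each iteration multiplies $\theta$ by at most $1-\beta/\sqrt n$, for a fixed $\beta>0$. Then within*

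$$O\big(\ell(d)\sqrt n\,\ln M\big)$$

*iterations it reaches a point at which either rule 3 applies or both rules 1 and 2 apply.*

**Proof.** Call an iterate *undecided* if the conclusion fails there. Consider an undecided iterate with $\theta\le M^{-3}$.

Since rule 3 fails, (3.1) gives $\kappa-\bar z\theta\le2\rho\Lambda(\tau+\theta)$. Hence

$$\gamma\theta\le\tau\kappa\le3\rho\Lambda\,\tau(\tau+\theta).$$

If $\tau\le\theta$, this implies $\theta\ge\gamma/(6\rho\Lambda)>1/M$, which is false. So $\tau>\theta$, and we obtain $\tau^2\ge\theta/M$. Consequently $\theta/\tau\le\sqrt{M\theta}\le1/M$, and the solution is $\epsilon$-feasible.

If $\tau^2\ge M\theta$, then (3.3) gives $\hat x^T\hat s+\kappa/\tau\le\epsilon/6$. Also

$$|c^T\hat x-b^T\hat y|\le\kappa/\tau+\Lambda\theta/\tau\le\epsilon.$$

Both rules 1 and 2 would then apply. We conclude that

$$\theta/M\le\tau^2\le M\theta. \tag{4.1}$$

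By Lemma 4.1, there is a complementary point $\zeta'$ with the same $\theta$. Identity (3.2) gives

$$\tau\kappa'+\kappa\tau'\le2(n+1)\theta=2\tau'\kappa'.$$

Thus $\tau\le2\tau'$. Moreover, $\tau'\le2(n+1)\theta/\kappa\le2(n+1)\tau/\gamma\le M\tau$. Combining these bounds with (4.1), we get

$$M^{-3}\theta\le\tau'^2\le M^3\theta,\qquad \theta/\tau'\le2/M<1.$$

By Lemma 4.2, either $\tau'$ or $\theta/\tau'$ equals some $\omega\in\mathcal T_1\cup\mathcal T_2$. In both cases,

$$M^{-3}\omega^2\le\theta\le M^3\omega^2.$$

Including the initial range $\theta>M^{-3}$, the values of $\ln\theta$ at undecided iterates lie in at most $3\ell+1$ intervals, each of length at most $6\ln M$. Each such interval accounts for at most $1+6\beta^{-1}\sqrt n\ln M$ iterates. $\square$

The predictor-corrector algorithm of [17] moves along line segments in $\mathcal N(1/2)$ and has the rate of progress assumed in Theorem 4.1. For data with entries in $[-1,1]$ we have $\Lambda\le2n$. Since $\sqrt n\binom nm=O(2^n)$, Theorems 3.1 and 4.1 give the following.

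**Corollary 4.1** *Fix $\epsilon\le1/800$ and $\rho\ge1$. Consider problems with at most $n$ variables, full row rank, and real entries in $[-1,1]$. Let the Ye–Todd–Mizuno predictor-corrector algorithm start at the standard point. The worst-case number of iterations until rule 1 or rule 3 applies is $\Omega(2^{n/2}/\ln n)$ and $O(2^n\ln n)$.* $\square$

## 5 Infeasible-interior-point Algorithms

Finally, we run an ordinary infeasible-interior-point method on our examples. We use a full-Newton-step method. Its analysis is of a standard kind (compare [11], [14], and [15, Section 4]), and we include it so that the comparison is self-contained.

Start from $(x,y,s)=(e,0,e)$ and $t=1$. At each iteration put

$$\alpha:=\frac1{8(n+e^Tx+e^Ts)},\qquad t^+:=(1-\alpha)t,$$

and take the full step defined by

$$A\Delta x=\alpha t\bar b,\qquad A^T\Delta y+\Delta s=\alpha t\bar c,\qquad S\Delta x+X\Delta s=t^+e-Xs.$$

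Here $X$ and $S$ are the diagonal matrices formed from $x$ and $s$. Rule 1 is applied directly to $(x,y,s)$.

**Theorem 5.1** *On each of the problems $d(G_{k,T})$ and $d(H_k)$, this method satisfies rule 1 within $O(n\ln n+n/\epsilon)$ iterations.*

**Proof.** The iterates satisfy the equality constraints of $d_t$. We show by induction that $x,s>0$ and $\|Xs-te\|_2\le t/4$.

Let $g:=e_n-e$, so that $\bar b=Ag$ and $\bar c=g$, and let $D:=(XS^{-1})^{1/2}$. Since $x_is_i\ge3t/4$,

$$\|D^{-1}\Delta x+D\Delta s\|_2\le(\tfrac14+\alpha\sqrt n)\sqrt{4t/3},$$

$$\alpha t\big(\|D^{-1}g\|_2+\|Dg\|_2\big)\le\alpha(e^Tx+e^Ts)\sqrt{4t/3}.$$

The vectors $D^{-1}(\Delta x-\alpha tg)$ and $D(\Delta s-\alpha tg)$ are orthogonal. Hence the Euclidean norm of the pair $(D^{-1}\Delta x,D\Delta s)$ is at most the first bound plus twice the second. By the choice of $\alpha$, this is at most $\sqrt{t/3}$.

It follows that $|\Delta x_i|\le\frac23x_i$ and $|\Delta s_i|\le\frac23s_i$ for all $i$. It also follows that the vector of products $\Delta x_i\Delta s_i$ has Euclidean norm at most $t/6\le t^+/4$. This completes the induction.

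Next let $f:=e_n-tg\ge te$. Then $Af=Ax$ and $A^Ty+s=f$, so $(x-f)^T(s-f)=0$. Therefore

$$t(e^Tx+e^Ts)\le x^Ts+f^Tf\le3nt+1,$$

and $\alpha\ge1/(8(4n+1/t))$.

While $t\ge1/n$ we have $\alpha\ge1/(40n)$, so this stage lasts $O(n\ln n)$ iterations. Afterwards $\alpha\ge t/40$, so $1/t$ increases by at least $1/40$ at each iteration. Rule 1 holds as soon as $t\le\epsilon/(2n)$. $\square$

For fixed $\gamma$ and $\epsilon=\gamma/400$, the problem $d(G_{k,2})$ thus takes $O(n\ln n)$ iterations without the homogeneous formulation. It takes $\Omega(2^{n/2}/\ln n)$ straight steps satisfying (3.4) with it. The starting point and the stopping rule are the same in both cases.

## 6 Concluding Remarks

We have answered the question left open in Section 3 of [15]. For a homogeneous self-dual path-following algorithm with the usual rate of progress, the number of iterations until the complementarity test or the infeasibility test applies can be bounded using only the dimensions, the norms of the data, and the tolerances. For real data, any such bound must be exponential in the dimension. By (3.6), for short-step methods the exponential factor also multiplies $\ln(1/\epsilon)$.

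The lower bounds concern a class of algorithms and rules, and they do not make the approximate problem itself hard. Both remedies in [15] avoid them: one can stop when $\tau$ is small and report that optimal solutions are large, or one can freeze the residuals and continue with a feasible method. Our results show that some such departure is necessary for a polynomial guarantee on real data.

Two quantitative questions remain. We do not know the base of the exponential in Corollary 4.1, beyond the fact that it lies between $\sqrt2$ and $2$. We have also proved the lower bound for rule 2 only for tolerances of order $1/n$, whereas a constant tolerance suffices for rule 1.
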